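# Growing a Sparse Graph Matching from Few and Mostly Wrong Seeds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Percolation graph matching aligns two networks by spreading evidence from pre-matched node pairs, called seeds. Kazemi, Hassani and Grossglauser showed that it tolerates wrong seeds and partial node overlap, and used this to reduce the number of seeds. We ask how far the reduction can go when the average degree is bounded.

We work in their model $G(n,p;t,s)$, with $np$, $t$ and $s$ fixed and known, and $ts<1$. We assume $np\,t^2s^2>1$, without which no linear number of nodes can be matched from the graphs. From a Rényi divergence between Galton–Watson trees we define an exponent $\gamma<\log\big((ts)^{-2}\big)/\log(np)<1$. Suppose that a seed set, chosen independently of the edges, has $n^\alpha$ correct pairs among $O(n^\mu)$ pairs, and that
$$\alpha-(1-\gamma)(\mu-\alpha)>\gamma .$$
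We give a subquadratic-time algorithm that then matches all but $o(n)$ nodes of the 2-core of the intersection graph, with $n^{o(1)}$ errors. When $(ts)^2$ is below Otter's constant, this inequality is the exact threshold of the corresponding testing problem on trees. Without seeds, a linear number of nodes can be matched in time $\exp(n^{\gamma+\epsilon})$.

## 1. INTRODUCTION

In graph matching we observe two networks whose node sets overlap, and we must identify the common nodes from the links alone. The standard example is the de-anonymization of one social network with the help of another [21]. Percolation graph matching (PGM) starts from a seed set. Each known pair gives a *mark* to nearby pairs, and a pair with enough marks is matched [26].

Kazemi, Hassani and Grossglauser [15] observed that a pair can spread marks without being trusted. They proved that their algorithm NoisySeeds withstands many wrong seeds. They then *expanded* a small seed set into a large and noisy one, and found in simulations that very few seeds are enough. They left the seed requirement of expansion unproved. Their theorem needs growing degrees, and its threshold is linear in $n$ if we substitute a bounded degree.

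Bounded degree is also where the main computational gap of the subject lies. Partial matching is possible as soon as the intersection of the two graphs has a giant component [6]. The known efficient algorithms need the squared edge correlation to exceed Otter's constant $C_O\approx0.338$, and there is evidence that this is necessary [7, 17]. For bounded degrees below this barrier, we know of no earlier polynomial-time algorithm that uses $o(n)$ seeds, and of no subexponential algorithm without seeds.

In this paper, we send marks along paths of logarithmic length. Longer paths let fewer seeds reach the whole graph, but they create more wrong marks. We control the wrong marks by comparing the small trees that hang off the two paths. The balance between reach and noise gives a single exponent $\gamma$.

**Our Contributions:** Fix $np$, $t$ and $s$, with $ts<1$ and $np\,t^2s^2>1$.

- We give an algorithm, **ExpandFar**, that runs in subquadratic time and matches almost all of the 2-core of the intersection graph (Theorem 1). It needs
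$$(\text{number of correct seeds})\times(\text{fraction of seeds that are correct})^{1-\gamma}\ge n^{\gamma+\epsilon}.$$
The seed set can be arbitrary, provided that it is independent of the edges. In particular, $n^{\gamma+\epsilon}$ correct seeds suffice.
- For $(ts)^2<C_O$, we prove that this condition is sharp in the tree model of the problem (Theorem 2). Below the threshold, no test of any depth succeeds. This is a statement about trees, and not a lower bound for all efficient algorithms on graphs.
- We obtain a seedless algorithm for partial matching that runs in time $\exp(n^{\gamma+\epsilon})$, down to the information-theoretic threshold (Theorem 3).

Section 2 discusses earlier work. Section 3 defines the model, the exponent and the algorithm, and Section 4 proves the guarantee. Section 5 treats the tree model and Section 6 the seedless problem. Section 7 concludes.

## 2. RELATED WORK

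Yartseva and Grossglauser [26] proved a phase transition for PGM. For $n^{-1}\ll p\le n^{-5/6-\epsilon}$, NoisySeeds succeeds above $1/(2nt^2p^2s^4)$ correct seeds, even among $O(n)$ random wrong ones [15]. Partially correct seeds were studied further in [18, 27], with marks that travel one or two steps. The almost fully seeded regime is treated in [11].

The closest work is by Mossel and Xu [20], who asked for the least number of seeds that permits efficient matching. For $t=1$, $nps^2-\log n\to\infty$ and $np\le n^\epsilon$ with $\epsilon<1/6$, they showed that $n^{3\epsilon}$ correct seeds give exact recovery. Certifying a pair by disjoint long paths to seeds is their idea. So is enumerating the seeds to get a subexponential algorithm (see also [2]). Their results do not cover bounded degree, wrong seeds or partial overlap, and their paths carry no labels.

For $t=1$ and bounded degree, partial matching without seeds is impossible if $nps^2\le1$ [12] and possible if $nps^2>1$ [6]. The impossibility extends to $t<1$ with $np\,t^2s^2\le 1$, by revealing the overlap. For $t=1$, the optimal fraction of matched nodes lies between those of the 2-core and of the giant component [9]. The estimators in [6, 9] use exhaustive search.

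Efficient seedless algorithms for sparse graphs use tree correlation tests [4, 13, 14] or tree counts [19], and need $s^2>C_O$. Low-degree evidence for this barrier is given in [7, 17]. For polynomial degrees, any constant correlation suffices [8].

From [13, 14] we take the tree likelihood ratio, one-sided tests, and the idea of confirming a pair in several directions. Our criterion over a range of moments resembles the one for branching random walks [3]. Section 6 uses the orbit counting of [6, 25].

## 3. ALGORITHM

### 3.1 Notation

As in [15], a pair $[i,j]\in V_1\times V_2$ is *correct* if $i=j$ and *wrong* otherwise. The algorithm does not see the node names. The number of correct pairs in a set $\mathcal S$ is $\Lambda(\mathcal S)$, and the number of wrong pairs is $\Psi(\mathcal S)$.

The *excess* of a graph is its number of edges minus its number of nodes. We write $D(\cdot\|\cdot)$ for relative entropy, and w.h.p. for "with probability tending to one".

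We use the Mecke formula [16] in the following form. Take a Poisson($a$) number of i.i.d. items. The expected sum of a nonnegative function over ordered $q$-tuples of distinct items is $a^q$ times its expectation when the $q$ items are added to the collection independently.

### 3.2 The Random Graph Model

The model $G(n,p;t,s)$ starts from a parent graph $G\sim G(n,p)$. Independently for $G_1$ and $G_2$, each node is kept with probability $t$, and each edge between kept nodes is kept with probability $s$. Let $V_0=V_1\cap V_2$, and let $H$ be the graph on $V_0$ formed by the edges common to $G_1$ and $G_2$.

Throughout, the parameters
$$c=np,\qquad \rho=ts<1,\qquad d=c\rho,\qquad \lambda=c\rho^2>1$$
are fixed. The graphs $G_1$ and $G_2$ have average degree about $d$, and $H$ has average degree about $\lambda$. Note that $d^2=c\lambda$. W.h.p., the 2-core of $H$ has $\Theta(n)$ nodes and excess $\Theta(n)$ [23].

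The seed set $\mathcal A_0\subset V_1\times V_2$ can depend on $V_1$, $V_2$ and the true correspondence, but not on the edges.

### 3.3 The Seed Exponent

Let $\nu_R$ be the law of the unlabeled Poisson($d$) Galton–Watson tree, cut at depth $R$. The law $P_R$ of a *correlated pair* of such trees is defined recursively. The two roots have Poisson($\lambda$) shared children, which carry independent pairs with law $P_{R-1}$. Each root also has Poisson($d-\lambda$) private children, which carry independent trees with law $\nu_{R-1}$. Both marginals of $P_R$ equal $\nu_R$, and $P_R$ is the limiting law of the two neighbourhoods of a correct pair.

For $1\le\beta\le2$, put
$$Z_R(\beta)=\sum_{\sigma,\tau}P_R(\sigma,\tau)^\beta\big(\nu_R(\sigma)\nu_R(\tau)\big)^{1-\beta},\qquad Z(\beta)=\sup_R Z_R(\beta),\qquad \varphi(\beta)=\lambda c^{1-\beta}Z(\beta).$$
By Jensen's inequality, $Z_R\ge1$ and $Z_R$ increases with $R$. The function $\varphi$ is log-convex and lower semicontinuous, possibly infinite, and $\varphi(1)=\lambda$. The **seed exponent** is
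$$\gamma=2-\min\{\beta\in[1,2]:\varphi(\beta)\le1\},\tag{1}$$
with $\gamma=0$ if the set is empty.

Let $\mathcal T(x)=\sum_\tau x^{|\tau|}$, where the sum is over unlabeled rooted trees and $|\tau|$ is the number of nodes. Then $\mathcal T(x)<1$ for $x<C_O$ [22].

**Proposition 1.** *We have $\gamma<\log(\rho^{-2})/\log c<1$. If $\rho^2<C_O$, then $\varphi(2)=\mathcal T(\rho^2)<1$ and*
$$\gamma\ge\frac{\log(1/\mathcal T(\rho^2))}{\log(\lambda/\mathcal T(\rho^2))}>0 .$$

*Proof.* Since $P_1\ne\nu_1\otimes\nu_1$, we have $Z(\beta)>1$ for $\beta>1$. Hence $\varphi>1$ on the closed interval $[1,1+\log\lambda/\log c]$, which gives the upper bound.

By [14, Theorem 4], $Z_R(2)$ is the sum of $\rho^{2(|\tau|-1)}$ over the rooted trees $\tau$ of depth at most $R$. Thus $\varphi(2)=\mathcal T(\rho^2)$. Log-convexity gives $\varphi(\beta)\le\lambda^{2-\beta}\mathcal T(\rho^2)^{\beta-1}$, and the lower bound follows. ∎

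For example, $np=20$ and $ts=1/2$ give $0.37<\gamma<0.47$.

### 3.4 ExpandFar Algorithm

The algorithm uses a depth $R\ge1$, a finite set $\mathcal X$ of rooted trees of depth at most $R$, and a distribution $Q$ on $\mathcal X^2$. It also uses integers $b>R$, $\ell$, $r$ and $k$. All of them are chosen in Section 4.2.

**Bushes.** Let $x$ be an interior node of a path in $G_1$ or $G_2$. Delete the two path edges at $x$ from that graph. The *bush* of $x$ is the union of all remaining paths of length at most $R$ that start at $x$. Its *label* is its isomorphism class as a rooted graph.

**Marks.** A *mark with $\ell'$ blocks* is a pair of simple paths, $x_0\dots x_{b\ell'}$ in $G_1$ and $y_0\dots y_{b\ell'}$ in $G_2$. Its *blocks* are the sets of positions $\{qb+1,\dots,qb+b\}$ for $0\le q<\ell'$. The first $b-R$ positions of each block are *labeled*. We require two properties:

- the *end* $[x_{b\ell'},y_{b\ell'}]$ is in $\mathcal A_0$;
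- in every block, the pairs (label of $x_u$, label of $y_u$) at the labeled positions $u$ have empirical distribution $Q$.

The pair $[x_0,y_0]$ is the *top* of the mark. Two marks are *disjoint* if their $G_1$-paths share no node and their $G_2$-paths share no node.

**Support.** For every node of each graph, fix a breadth-first search tree of depth $r$. Let $(i,i')\in E_1$ and $(j,j')\in E_2$. A mark *supports* the quadruple $(i,i',j,j')$ if two conditions hold:

- $x_0$ has depth $r$ in the tree of $i$ and lies below $i'$, and no other $x_u$ is in that tree;
- the same is true for $y_0$, $j$ and $j'$.

**Algorithm 1: ExpandFar**

**Input:** $G_1$, $G_2$ and the seed set $\mathcal A_0$. **Output:** a set of matched pairs $\mathcal M$.

1. For $\ell'=1,\dots,\ell$, list all marks with $\ell'$ blocks by extending those with $\ell'-1$ blocks at the top. The marks with no blocks are the seeds.
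2. Add each mark with $\ell$ blocks to the list of every quadruple that it supports.
3. Scan each nonempty list, and keep a mark if it is disjoint from those kept before. Call the quadruple *strong*, and stop, when $k$ marks are kept.
4. *Accept* $[i,j]$ if there are strong quadruples $(i,i',j,j')$ and $(i,i'',j,j'')$ with $i'\ne i''$ and $j'\neq j''$.
5. Return the accepted pairs that have no coordinate in common with another accepted pair.

## 4. PERFORMANCE OF EXPANDFAR

**Theorem 1.** *Fix $c,t,s$ with $\rho<1<\lambda$. Let $0<\alpha<1$ and $\mu\ge\alpha$ satisfy*
$$\alpha-(1-\gamma)(\mu-\alpha)>\gamma.\tag{2}$$
*Let $\mathcal A_0$ be independent of the edges, with $\Lambda(\mathcal A_0)\ge n^\alpha$ and $|\mathcal A_0|=O(n^\mu)$. There are $\delta>0$ and parameters for ExpandFar, depending only on $n,c,t,s,\alpha,\mu$, such that w.h.p.:*

1. *$\mathcal M$ contains $[v,v]$ for all but $o(n)$ nodes $v$ of the 2-core of $H$;*
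2. *$\Psi(\mathcal M)\le n^{o(1)}$;*
3. *the running time is $O(n^{2-\delta})$.*

### 4.1 Sketch of the Proof

Write $P=P_R$ and $\nu=\nu_R$, and put
$$D_P=D(Q\|P),\qquad D_\nu=D(Q\|\nu\otimes\nu),\qquad g_1=\lambda e^{-D_P},\qquad g_0=d^2e^{-D_\nu}.$$
Among paths whose labels follow $Q$, those in $H$ multiply at rate $g_1$ per step. Pairs of unrelated paths multiply at rate $g_0$. So we want a length $h$ with $g_1^h\gg n^{1-\alpha}$ and $g_0^h\ll n^{2-\mu}$. The proof has three parts.

(a) Condition (2) allows such a choice of $Q$ and $h$ (Lemma 1).

(b) Wrong pairs almost never collect $k$ disjoint marks in two directions (Lemmas 2 and 3). The difficulty is that the paths in $G_1$ and $G_2$ can overlap in any manner, which makes their labels dependent.

(c) Correct pairs in the 2-core do collect these marks (Lemma 4).

### 4.2 Proof of Theorem 1

We condition on $V_1$, $V_2$ and $\mathcal A_0$. We can assume that $|V_0|$, $|V_1|$ and $|V_2|$ are within $n^{2/3}$ of their means. Define
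$$B_1=\tfrac12(b+1)^{-|\mathcal X|^2}g_1^{\,b},\qquad B_0=\max(g_0,g_1)^b\,e^{R\max(D_P,D_\nu)} .$$

**Lemma 1.** *There are $R,\mathcal X,Q,b$ and $\eta\in(0,\alpha)$ such that $(b-R)Q$ is integer-valued, $g_1>1$, $B_1>1$, and*
$$(2-\mu-\eta)\log B_1>(1-\alpha+\eta)\log B_0 .$$

*Proof.* Condition (2) implies $\mu<2\alpha<1+\alpha$. So $\theta=(2-\mu)/(1+\alpha-\mu)$ is well defined and exceeds one. Condition (2) also says that $\theta<2-\gamma$. Hence $\varphi>1$ on $[1,\theta]$.

The sets $\{\beta:\lambda c^{1-\beta}Z_R(\beta)>1\}$ are open, increase with $R$, and cover $[1,\theta]$. By compactness, one of them covers it. The same argument applies to finite truncations of the sum $Z_R$. It gives a finite set $\mathcal X$ such that
$$F(\beta)=\log\Big(\lambda c^{1-\beta}\sum_{\mathcal X^2}P^\beta(\nu\otimes\nu)^{1-\beta}\Big)>0\quad\text{on }[1,\theta].$$

Let $\beta$ minimize $F$ on $[1,\theta]$, and let $Q$ be proportional to $P^\beta(\nu\otimes\nu)^{1-\beta}$ on $\mathcal X^2$. Let $N$ be its normalizing constant, and let $I=\mathbb E_Q\log(P/(\nu\otimes\nu))$. Then
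$$D_P=(\beta-1)I-\log N,\qquad D_\nu=\beta I-\log N,\qquad F'(\beta)=I-\log c.$$
Therefore, for every $\beta'\in[1,\theta]$,
$$\beta'\log g_1-(\beta'-1)\log g_0=F(\beta)+(\beta'-\beta)F'(\beta)\ge F(\beta)>0 .$$

Taking $\beta'=1$ gives $g_1>1$. Taking $\beta'=\theta$ gives $(2-\mu)\log g_1>(1-\alpha)\log g_0$. Since $2-\mu>1-\alpha$, this remains true with $\max(g_0,g_1)$ in place of $g_0$.

These inequalities are strict, so we can perturb $Q$ to be rational. We then take $b$ large, with $(b-R)Q$ integer-valued, and finally $\eta$ small. ∎

We set
$$\ell=\Big\lceil\frac{(1-\alpha+\eta)\log n}{\log B_1}\Big\rceil,\qquad r=\lceil(\log\log n)^2\rceil,\qquad k=3\lceil3/\eta\rceil ,$$
so that
$$B_1^\ell=\Theta(n^{1-\alpha+\eta}),\qquad B_0^\ell=O(n^{2-\mu-\eta}).\tag{3}$$

A *bundle* of size $m\le k$ consists of $m$ disjoint marks, each with $\ell'\le\ell$ blocks, and two trees $T_1\subset G_1$ and $T_2\subset G_2$. The tree $T_1$ is the union of the $G_1$-paths of the marks, called its *legs*, and a *crown*. The crown is a tree formed by paths of length at most $r$ from one root to the tops of the legs, and it meets the legs only there. The tree $T_2$ has the same form. We also require:

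- **(B1)** the $G_1$-end of one mark is not the $G_2$-end of another;
- **(B2)** if $m\ge2$, all tops are wrong pairs.

A bundle, together with the bushes at its labeled positions, has at most $C_1\log n$ nodes for a constant $C_1$. Let $\mathcal E$ be the event that $G$ has maximum degree at most $\log n$, and that every subgraph with at most $C_1\log n$ nodes has excess less than $C_2$.

The expected number of $q$-sets of nodes that span at least $q+C_2$ edges is at most $(e^2c/2)^q(ecq/2n)^{C_2}$. Hence $\mathcal E$ holds w.h.p. for a large enough constant $C_2$.

**Lemma 2.** *Let $Y$ be the number of bundles of size $m$ whose marks have $\ell'$ blocks. Uniformly in $1\le\ell'\le\ell$,*
$$\mathbb E[Y\mathbf 1_{\mathcal E}]\le n^{2+o(1)}\big(n^{\mu-2}B_0^{\ell'}\big)^m .$$

*Proof.* **Step 1: overlap patterns.** View $T_1$ and $T_2$ as subgraphs of $G$. Let $U$ be their union and $O$ their intersection. Call the nodes of $O$ *shared*. The graph $O$ is a forest, with $v(O)$ nodes, $e(O)$ edges and $\chi=v(O)-e(O)$ components.

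The excess of $U$ is $\chi-2$, so $\chi\le C_2+2$ on $\mathcal E$. Each component of $O$ is a subtree of both $T_1$ and $T_2$. It has at most $m+1$ leaves, and it is determined by their locations in the two trees. So there are $n^{o(1)}$ choices for the shapes of the trees and the pattern of their overlap. We fix one choice.

Position $u$ of a mark is *aligned* if $x_u=y_u$. Let $m^\circ$ be the number of marks whose end is aligned. We claim that
$$\chi\ge m^\circ.\tag{4}$$
Suppose that two aligned ends lie in one component of $O$. The path between them in $O$ is then their path in $T_1$ and also their path in $T_2$. Its node at distance $b\ell'$ from an end is the top of that leg in both trees. So this top is a correct pair, contrary to (B2). This proves (4).

**Step 2: placements.** There are $O(n^{\mu m})$ choices for the $m$ seeds at the ends. By (B1), they fix $2m-m^\circ$ distinct nodes of $U$. Every other node has at most $(1+O(n^{-1/3}))\,t^2n$ choices if it is shared, and at most $(1+O(n^{-1/3}))\,tn$ choices otherwise.

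An edge of $O$ is present in both graphs with probability $ps^2=(ps)^2/p$. Any other edge is present in the required graph with probability $ps$.

Let $N=v(T_1)+v(T_2)$, which is $O(\log n)$. The expected number of placements whose edges are all present is at most a constant times
$$n^{\mu m-2m+m^\circ}\,(tn)^Nn^{-v(O)}\,(ps)^{N-2}p^{-e(O)} .$$
Using (4) and $\chi=O(1)$, this is
$$O\big(n^{2+(\mu-2)m}\big)\;d^Nc^{-v(O)}.\tag{5}$$
We distribute $d^Nc^{-v(O)}$ over the nodes of the two trees. A node of either tree receives $d/\sqrt c$ if it is shared, and $d$ otherwise.

**Step 3: the law of the labels.** Fix a placement, and condition on its edges being present. This involves only pairs of nodes inside $U$.

Call a node of $U$ *plain* if it has degree two in $U$, and it is an interior node of a leg in each tree that contains it. A node that is not plain is in a crown, is an end, or has degree at most one in $O$. So there are $O(r)$ such nodes.

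Suppose that the placement is a bundle and that $\mathcal E$ holds. Let $U^+$ be the union of $U$ and the bushes at the labeled positions. Choose a spanning forest of $U^+$ with exactly one node of $U$ in each tree. The number of edges of $U^+$ that are neither in $U$ nor in this forest is the excess of $U^+$ minus the excess of $U$. It is thus at most $C_2+2$.

Let $\mathcal N$ be the set of plain nodes whose tree in the forest contains no endpoint of such an edge. It omits at most $2C_2+4$ plain nodes. A bush at a plain node starts with edges outside $U$. Hence the bushes at a node $z\in\mathcal N$ stay inside the tree of $z$. Their union is therefore a tree that meets $U$ only in $z$, and these trees are disjoint for different $z$.

There are $n^{o(1)}$ possible sets $\mathcal N$, and we fix one. Explore the bushes at its nodes in turn, breadth first, ignoring all nodes that are in $U$ or were discovered before. When the bushes are disjoint trees as above, this exploration reproduces them.

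At a node whose two bushes are needed, we expose its edges in both graphs, and we do the same at each descendant reached through edges of $H$. Elsewhere we expose only the edges of the relevant graph. No pair of nodes is examined twice.

As long as the labels lie in $\mathcal X$, only $O(\log n)$ nodes are discovered. Each bounded outcome of an exposure has its Poisson probability from Section 3.3, up to a factor $1+O(n^{-1/3})$.

Thus, up to a total factor $1+o(1)$, we can bound the probability of the required labels in an ideal model. In this model, the nodes $z\in\mathcal N$ carry independent pairs $(\sigma_z,\tau_z)$ with law $P$. A labeled position $u$ reads the pair $(\sigma_{x_u},\tau_{y_u})$.

**Step 4: the cost of a block.** Every position of a mark has one of the five types in the table below. Here $Q_1$ and $Q_2$ are the marginals of $Q$, and $K=Q/(\nu\otimes\nu)$. The number $a$ is the factor that $x_u$ and $y_u$ together receive in Step 2. The function $w(\sigma,\tau)$ is zero outside the support of $Q$.

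| Type of position $u$ | $a$ | $w$ | $E=\mathbb E_Q\log w$ |
|---|---|---|---|
| neither node shared | $d^2$ | $K$ | $D_\nu$ |
| only $x_u$ shared | $d^2/\sqrt c$ | $K\sqrt{\nu(\sigma)/Q_1(\sigma)}$ | $D_\nu-\frac12D(Q_1\Vert\nu)$ |
| only $y_u$ shared | $d^2/\sqrt c$ | $K\sqrt{\nu(\tau)/Q_2(\tau)}$ | $D_\nu-\frac12D(Q_2\Vert\nu)$ |
| both shared, not aligned | $\lambda$ | $\sqrt K$ | $\frac12D_\nu$ |
| aligned | $\lambda$ | $Q/P$ | $D_P$ |

Each component of $O$ meets each leg in an interval. The aligned positions of a mark within one component also form an interval. So the type changes $O(1)$ times along a mark.

Call a block *good* if its type is constant and both nodes at each of its labeled positions are in $\mathcal N$. All but $O(r)$ blocks are good. We claim that in the ideal model
$$\mathbb E\prod_u w(\sigma_{x_u},\tau_{y_u})\le1,\tag{6}$$
where the product is over the labeled positions of the good blocks.

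An unshared node occurs in at most one factor, and so does a node at an aligned position. We integrate these nodes out first. The factors of the first and last types become $1$. Those of the second and third types become $\sqrt{Q_1/\nu}$ and $\sqrt{Q_2/\nu}$. A factor of the fourth type depends on two different nodes.

Every remaining factor therefore has second moment one, and every node occurs in at most two factors. Finner's inequality [10] says that if each of a family of independent variables occurs in at most two nonnegative factors, then the mean of the product is at most the product of the $L^2$ norms. This proves (6).

If a good block has empirical distribution $Q$, the product of $w$ over its labeled positions equals $e^{(b-R)E}$. By (6) and Markov's inequality, all good blocks have empirical distribution $Q$ with probability at most $\prod e^{-(b-R)E}$. Together with its share of (5), a good block thus contributes
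$$a^be^{-(b-R)E}=(ae^{-E})^b\,e^{RE}.$$

This is at most $B_0$. Indeed, $E\le\max(D_P,D_\nu)$ for all types, and $ae^{-E}$ is bounded as follows.

- For the first and last types, $ae^{-E}$ equals $g_0$ and $g_1$ respectively.
- For the fourth type, it equals $\rho\sqrt{g_0}$, which is at most $\max(g_0,1)$.
- For the second and third types, it equals $g_0\sqrt{e^{D(Q_i\|\nu)}/c}$ with $i=1,2$. This is at most $g_0$, because $D(Q_i\|\nu)\le D_P<\log\lambda<\log c$.

The crowns and the other blocks contribute $d^{O(r)}=n^{o(1)}$. There are at most $m\ell'$ good blocks, and $B_0\geq1$. Summing over the patterns and the sets $\mathcal N$ proves the lemma. ∎

**Lemma 3.** *W.h.p., ExpandFar runs in time $n^{2-\eta+o(1)}$ and accepts at most $n^{o(1)}$ wrong pairs.*

*Proof.* A single mark is a bundle of size one. By Lemma 2, (3) and Markov's inequality, line 1 lists at most $n^{2-\eta+o(1)}$ marks w.h.p. On $\mathcal E$, extending a mark and finding the quadruples that it supports take time $(\log n)^{O(r)}=n^{o(1)}$. The other lines take $n^{o(1)}$ time per list entry. This gives the time bound.

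Suppose that a quadruple is supported by $k$ disjoint marks whose tops are all wrong. Each mark violates (B1) with at most two others, so some $k/3$ of them satisfy (B1). With the paths to their tops in the two search trees, these marks form a bundle.

By Lemma 2 and (3), the expected number of such bundles on $\mathcal E$ is at most $n^{2-\eta k/3+o(1)}=o(1)$. Hence, w.h.p., every strong quadruple is supported by a mark whose top is correct.

Now let a wrong pair $[i,j]$ be accepted. Its two strong quadruples give correct tops $[z,z]$ and $[z',z']$. The nodes $z$ and $z'$ are joined by a path of length $2r$ with midpoint $i$, and by another with midpoint $j\ne i$. Thus $i$ and $j$ lie in a connected unicyclic subgraph of $G$ with at most $4r$ nodes.

The expected number of such subgraphs with $q$ nodes is at most $\binom nq q^{q}p^q\le(ec)^q$. Since $(ec)^{4r}=n^{o(1)}$, Markov's inequality completes the proof. ∎

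**Lemma 4.** *W.h.p., the pair $[v,v]$ is accepted for all but $o(n)$ nodes $v$ of the 2-core of $H$.*

*Proof.* We use only marks whose two paths coincide. These depend on $\mathcal A_0$ only through its correct pairs. The law of the graphs is invariant under permutations of $V_0$. So we can assume that the correct seeds form a uniformly random subset of $V_0$, independent of the graphs.

Fix $v\in V_0$. By Markov's inequality, it suffices to show that, with probability $1-o(1)$, either $v$ is outside the 2-core or these marks force the acceptance of $[v,v]$.

To *expose* a node is to reveal its edges in $G$, together with the graphs that retain them. First expose all nodes at distance less than $r$ from $v$. W.h.p., this reveals a tree with $n^{o(1)}$ nodes, and the component of $v$ in its $H$-part can be coupled with a Poisson($\lambda$) Galton–Watson tree.

If $v$ is in the 2-core, two of its $H$-neighbours have $H$-descendants at depth $r$. By the Kesten–Stigum theorem [1], a Poisson($\lambda$) process divided by its mean converges almost surely, to a limit that is positive on survival. Since $\lambda^r/\log^2n\to\infty$, we can assume that each of the two neighbours has at least $\log^2n$ such descendants. Choose $\lceil\log^2n\rceil$ of them below each neighbour, and call them *starts*.

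From the starts, we grow paths one block at a time. A *step* from a discovered and unexposed node $z\in V_0$ exposes $z$ and then its new descendants, breadth first, through depth $b-1$. Edges from $z$ to nodes exposed earlier are ignored. The step is abandoned if a new edge leads to a node already discovered, or if the step discovers more than $C_3$ nodes.

If the step is completed, its *offspring* are the nodes at depth $b$ that are reached by a path in $H$ whose first $b-R$ label pairs have empirical distribution $Q$. The bushes at these positions lie within depth $b$, and all their nodes at depth less than $b$ have been exposed. So the labels seen in the step are the true labels, and later steps cannot change them.

Consider the limiting tree, with $C_3=\infty$. By the Mecke formula, the mean number of offspring is $\lambda^b$ times the probability that $b-R$ independent samples from $P$ have empirical distribution $Q$. By the method of types [5, Theorem 11.1.4], this probability is at least $(b+1)^{-|\mathcal X|^2}e^{-bD_P}$. So the mean is at least $2B_1$.

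Fix a large constant $C_3$. As long as at most $n^{1-(\alpha-\eta)/2}$ nodes have been discovered, each completed outcome of a step has its limiting probability up to $o(1)$, uniformly over the past. The number of offspring then dominates a fixed bounded random variable with mean exactly $B_1$.

By discarding surplus offspring, we obtain independent Galton–Watson processes with this offspring law, one for each start. We run them for $\ell$ generations. By (3), the expected total number of steps is $n^{1-\alpha+\eta+o(1)}$. On $\mathcal E$, each step discovers at most $C_3+\log n$ nodes. So w.h.p. the limit on discovered nodes is never reached.

By the Paley–Zygmund inequality, each process has at least $B_1^\ell/2$ members in generation $\ell$ with probability bounded away from zero. By (3), such a generation contains no correct seed with probability at most $\exp(-\Omega(n^\eta))$.

Hence, w.h.p., each of the two quadruples at $[v,v]$ is supported by $\Omega(\log^2n)$ marks that come from different starts. These marks are disjoint.

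If the scan in line 3 kept fewer than $k$ marks, then the $O(\log n)$ nodes of the kept marks would meet all of these disjoint marks. This is impossible. So both quadruples are strong, and $[v,v]$ is accepted. ∎

Each accepted wrong pair removes at most two correct pairs in line 5. Theorem 1 now follows from Lemmas 3 and 4, with $\delta=\eta/2$. ∎

## 5. SHARPNESS ON TREES

ExpandFar uses only paths and their bushes. Could a rule that examines whole neighbourhoods do better? We answer this in the tree model of [13, 14], to which we add seeds.

Let $0<\alpha<1$ and $\alpha\le\mu<2$, and put $\kappa=n^{\alpha-1}$ and $\zeta=n^{\mu-2}$. Up to constant factors, these are the densities of seeds among correct pairs and among all pairs. We observe two trees of depth $h$ and a set of *links* between their nodes.

- Under $\mathbb P_0$, the trees are independent with law $\nu_h$. Every pair of nodes is linked independently with probability $\zeta$.
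- Under $\mathbb P_1$, the trees have law $P_h$, and links are placed as under $\mathbb P_0$. In addition, the two copies of each shared node are linked independently with probability $\kappa$. The roots count as shared.

A *one-sided test* is a sequence of events $\mathcal B_n$, at depths $h=h(n)$, with $\mathbb P_0(\mathcal B_n)\to0$ and $\liminf\mathbb P_1(\mathcal B_n)>0$.

**Theorem 2.** *Fix $c,t,s$ with $\rho<1<\lambda$.*

1. *If (2) holds, there is a one-sided test of depth $O(\log n)$.*
2. *Suppose that $\varphi(\beta)<1$ for some $\beta\in[1,2]$, which is true whenever $\rho^2<C_O$. If $\alpha-(1-\gamma)(\mu-\alpha)<\gamma$, there is no one-sided test at any depth.*

*Proof.* For part 1, test for a mark with $\ell$ blocks whose top is the pair of roots and whose end is a link. Under $\mathbb P_0$, the expected number of such marks is at most
$$\zeta\big(d^{2b}e^{-(b-R)D_\nu}\big)^\ell\le\zeta B_0^\ell=o(1).$$
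Under $\mathbb P_1$, the branching process of Lemma 4 produces one with probability bounded away from zero.

For part 2, note that $\varphi(2-\gamma)\le1$. By convexity, $\varphi(\beta)<1$ for all $\beta$ slightly above $2-\gamma$. The exponent of $n$ in $\kappa^\beta\zeta^{1-\beta}$ equals $\alpha-(1-\gamma)(\mu-\alpha)-\gamma<0$ at $\beta=2-\gamma$. So we can fix $\beta\in(1,2]$ with
$$\varphi(\beta)<1,\qquad \kappa^\beta\zeta^{1-\beta}\to0 .$$
We show that the likelihood ratio is bounded in $L^\beta(\mathbb P_0)$, uniformly in $h$.

Give the nodes independent uniform tags, so that we can refer to them. Let $L_h=P_h/(\nu_h\otimes\nu_h)$. For a pair of nodes $e$, put
$$\xi_e=\kappa\big(\zeta^{-1}\mathbf 1\{e\text{ is linked}\}-1\big).$$
Given the trees and the set of shared pairs, the likelihood ratio of the links is the product of $1+\xi_e$ over the shared pairs. Hence the full likelihood ratio is
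$$\mathcal L=\sum_S f_S\prod_{e\in S}\xi_e,\qquad f_S=L_h\cdot\mathbb P_1(\text{all pairs in }S\text{ are shared}\mid\text{trees}).$$

Under $\mathbb P_0$, given the trees, the $\xi_e$ are i.i.d. with mean zero. They satisfy
$$\omega:=2\,\mathbb E_0|\xi_e|^\beta\le4\kappa^\beta\zeta^{1-\beta}\to0.$$
We use the inequality $|1+z|^\beta\le1+\beta z+2|z|^\beta$, as in [24]. It gives $\mathbb E_0|A+B\xi_e|^\beta\le|A|^\beta+\omega|B|^\beta$ for constants $A$ and $B$. Applying this to one variable at a time yields
$$\mathbb E_0|\mathcal L-L_h|^\beta\le N_h:=\mathbb E_0\sum_{S\ne\emptyset}f_S^\beta\,\omega^{|S|}.\tag{7}$$

Consider a set $S$ with $f_S>0$. It may or may not contain the pair of roots. Its other pairs split into nonempty sets $S_1,\dots,S_q$, which lie in the subtrees of $q$ disjoint pairs of children.

By the Mecke formula, selecting these pairs of children has intensity $\lambda^q$ under $\mathbb P_1$, where they must be shared. Under $\mathbb P_0$, it has intensity $d^{2q}$. In both cases, the rest of the two trees keeps its original law. Therefore
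$$f_S=(\lambda/d^2)^q\,L_h'\,f_{S_1}\cdots f_{S_q},$$
where $L'_h$ is $L_h$ evaluated after removing these $q$ pairs of subtrees, and each $f_{S_i}$ is computed in its own pair of subtrees.

We sum over unordered choices of the $q$ pairs, again by the Mecke formula. With $g=d^2(\lambda/d^2)^\beta=\lambda c^{1-\beta}$, this gives
$$N_0=\omega,\qquad N_h=Z_h(\beta)\big[(1+\omega)e^{gN_{h-1}}-1\big].$$

Write $Z=Z(\beta)$ and $C=2Z/(1-\varphi(\beta))$. We have $N_0\le C\omega$. If $N_{h-1}\le C\omega$, then for large $n$
$$N_h\le Z\omega+\varphi(\beta)C\omega+O(\omega^2)\le C\omega .$$
By (7), $\|\mathcal L\|_\beta\le Z^{1/\beta}+o(1)$, uniformly in $h$. Hölder's inequality now gives $\mathbb P_1(\mathcal B_n)=O\big(\mathbb P_0(\mathcal B_n)^{1-1/\beta}\big)$. ∎

## 6. MATCHING WITHOUT SEEDS

**Theorem 3.** *Fix $c,t,s$ with $\rho<1<\lambda$, and let $\epsilon>0$. There is an algorithm that uses no seeds, runs in time $\exp(O(n^{\gamma+\epsilon}))$, and w.h.p. returns a matching with $\Omega(n)$ correct pairs.*

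We try all small seed sets, so we need a way to recognize a good output. For a matching $M$, a *common edge* is an edge $xy$ of $G_1$ such that $M(x)M(y)$ is an edge of $G_2$. Let $X(M)$ be the number of common edges minus $|M|$. Let $M^\circ$ be the set of correct pairs of $M$.

**Lemma 5.** *For every $\epsilon'>0$, w.h.p. all matchings $M$ satisfy $X(M)\le X(M^\circ)+\epsilon'n$.*

*Proof.* We can assume that $G$ has at most $cn$ edges. Fix an integer $J\ge2$, and view $M$ as a partial injection of the nodes of $G$.

A node in the domain of $M$ has *level* $j\le J$ if it lies on a cycle of $M$ of length $j$. Otherwise it has level $J+1$. A common edge has the larger of the levels of its endpoints. Let $n_j$ and $e_j$ count the nodes and the common edges of level $j$. Then $X(M)-X(M^\circ)=\sum_{j\ge2}(e_j-n_j)$.

Fix $q\in\{2,\dots,J+1\}$ and the counts up to level $q$. A set of $n_j$ nodes can be arranged into $j$-cycles in at most $e^{n_j}n^{(1-1/j)n_j}$ ways. So the number of possible restrictions of $M$ to the levels up to $q$ is at most
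$$e^{O(n)}\,n^{\,n/J+\sum_{j=2}^q(1-1/j)n_j}.$$

Split the common edges of levels $2,\dots,q$ into maximal runs $e,M(e),M^2(e),\dots$. An open run of $a$ common edges forces $a+1$ edges of $G$, and a closed run forces $a$. Different runs force disjoint sets of edges.

A closed run of level $j$ has length at least $j$, unless it consists of antipodal pairs on one cycle of $M$. There are at most $n$ antipodal pairs, so the exceptional runs can be chosen in $2^n$ ways. If there are $N$ other runs, their first edges and lengths can be chosen in at most $\binom{n^2}{N}e^{O(n)}\le e^{O(n)}n^N$ ways.

Each forced edge is present with probability $c/n$. Apart from a total factor $e^{O(n)}$, a run of level $j$ and length $a$ therefore contributes at most $n^{-(1-1/j)a}$ to the expected count. So the expected number of configurations is at most
$$e^{O(n)}\,n^{\,n/J-S_q},\qquad S_q=\sum_{j=2}^q(1-1/j)(e_j-n_j).$$

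There are polynomially many choices for the counts. Hence, w.h.p., $S_q\le2n/J$ for all $M$ and $q$. The weights $j/(j-1)$ are positive, decreasing and at most $2$. Summation by parts gives $\sum_{j\ge2}(e_j-n_j)\le4n/J$, and we take $J$ large. ∎

*Proof of Theorem 3.* Fix $\alpha$ with $\gamma<\alpha<\min(1,\gamma+\epsilon)$. Choose $\lceil2n^\alpha/t\rceil$ nodes of $V_1$ at random. For every map from these nodes to $V_2$, run ExpandFar with that map as the seed set and with $\mu=\alpha$. Stop each run after $n^2$ steps.

Among all submatchings of all outputs, return one that maximizes $X$. For a given output, the maximum is attained by deleting the tree components of its graph of common edges. The total time is $\exp(O(n^\alpha\log n))$.

W.h.p., at least $n^\alpha$ of the chosen nodes are in $V_0$. Consider the map that is correct on these nodes and sends the others to a fixed node. It is independent of the edges. By Theorem 1, its output contains all but $o(n)$ correct pairs of the 2-core of $H$.

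This 2-core has excess $\Theta(n)$. Also, w.h.p. any $o(n)$ nodes of $G$ meet only $o(n)$ edges. So the returned matching $M$ has $X(M)=\Omega(n)$. By Lemma 5, $X(M^\circ)=\Omega(n)$. The nodes of $M^\circ$ thus span $\Omega(n)$ edges, which forces $|M^\circ|=\Omega(n)$. ∎

## 7. CONCLUSION

At bounded degree, and everywhere above the information-theoretic threshold, $n^{\gamma+\epsilon}$ correct seeds with $\gamma<1$ suffice to grow a matching in subquadratic time. Wrong seeds that are independent of the edges cost an explicit additional power of the precision of the seed set. Below Otter's threshold, this tradeoff is exact in the tree model, where a handful of seeds is never enough.

We have not shown that every efficient algorithm on graphs obeys the same threshold, although we conjecture that it does. The seed requirement of the original ExpandWhenStuck heuristic of [15] also remains open.
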